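# Clustering Time Series as They Arrive: Kurtosis Determines the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to summarize $N$ time series for clustering with a mixture of autocorrelated Gaussians when the data arrive one period at a time. Huang, Sudhir and Vishnoi showed that this objective has coresets of size independent of $N$. We show that producing such a coreset in one pass requires $\Omega(N)$ bits. If the summary need not be a subset of the data, the answer is governed by the average kurtosis $\kappa$ of the series. Memory $\min\{N,\kappa\}$ is then necessary and sufficient, up to factors polynomial in the model parameters, $1/\varepsilon$ and logarithms. The dependence on $\kappa$ disappears if a second pass is allowed, or if all clusters share their covariance and autocorrelation.

## 1 Introduction

A panel records $d$ features of $N$ entities over time, so that entity $i$ contributes a series $X_i=(x_{i1},\dots,x_{iT_i})$. Model-based clustering explains a panel by a mixture of $k$ time series models. Huang, Sudhir and Vishnoi [HSV21] considered mixtures of Gaussian AR(1) processes. They showed that a weighted set of entity-time pairs, of size independent of $N$ and the $T_i$, approximates the clustering objective for all well-conditioned parameters.

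Their construction starts from the finished panel. Sensors, however, deliver the first reading of every entity, then the second, and so on. Coresets usually yield streaming algorithms because they can be merged [HM04]. Here they can be merged across entities but not across time, since an entity must be explained by the same cluster in every period. The obvious remedy is to keep running moments for every entity, which takes memory linear in $N$. This suggests the following question.

> *Can a panel be summarized while it is being recorded, without remembering something about every entity?*

The difficulty is that an entity may become important only after its past has been discarded.

**Our contributions.** We answer this question in terms of the variance-weighted average kurtosis $\kappa$ of the series (Definition 3.2). It lies between $1$ and the maximum length $T$. A star hides factors polynomial in $k$, $d$, $1/\varepsilon$, the conditioning parameters and logarithms.

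| Passes | Covariance and autocorrelation | Output | Memory |
|---|---|---|---|
| one | cluster-specific | any summary | $\Theta^*(\min\{N,\kappa\})$ |
| one | shared by the clusters | any summary | $O^*(1)$ |
| one | either | subset coreset | $\Omega(N)$ |
| two | either | subset coreset | $O^*(1)$ |

The first line is our main result. Its lower bound already holds for evaluating one fixed model, and for finding a nearly optimal model. Data drawn from the Gaussian model have $\kappa=O^*(1)$, so polylogarithmic memory suffices for them. For arbitrary data the answer is $\Theta^*(\min\{N,T\})$.

## 2 Related work

**Streaming clustering.** Small-space algorithms are known for $k$-means [HM04, CWZ23, WWXZ26] and for static Gaussian mixtures [LFKF18]. In these works each object to be clustered arrives whole. Methods for clustering parallel streams, such as [BH06], keep a synopsis of every stream. We know of no earlier guarantee for the objective of [HSV21] with $o(N)$ memory on interleaved series.

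**Vertically partitioned data.** The closest setting is that of Huang, Li, Sun and Zhao [HLSZ22], where the coordinates of each point are divided among parties. They prove that building a $k$-means coreset needs $\Omega(N)$ communication for $k\ge3$. They avoid this bound under an assumption on the data. Dividing a panel by period looks similar. The difference is that a cluster has the same mean in all periods, so the objective charges every entity for its movement.

**Techniques.** We use the following known tools:

- sensitivity sampling [FL11], with the reduction from mixtures to $k$-means in [LFKF18, HSV21];
- online facility location [Mey01, LSS16];
- precision sampling of matrix rows [AKO11], which relates to cascaded norms [JW09];
- multiscale phase estimation [Kit95, HIKP12].

The new ingredient is a way to recover the forgotten level of a series from a sketch of its movements. We show that the price of doing so is the kurtosis.

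## 3 Clustering model and summary definition

Observations lie in $\{-\Delta,\dots,\Delta\}^d$, all $T_i\le T$, and $N,T,\Delta\ge2$. We write $|\cdot|$ for the Euclidean or Frobenius norm. A vector added to a sequence is added to every term.

**GMM clustering with time series data.** A *component* $\theta=(\mu,\Sigma,\Lambda,P)$ consists of a mean, an innovation covariance, an autocorrelation matrix and a precision matrix for the first period. We call $(\Sigma,\Lambda,P)$ its *dynamics*. For a sequence $e=(e_1,\dots,e_n)$ put
$$\|e\|^2=\frac1n\sum_t|e_t|^2,\qquad \|e\|_\theta^2=\frac1{2n}\Big(e_1^\top Pe_1+\sum_{t\ge2}(e_t-\Lambda e_{t-1})^\top\Sigma^{-1}(e_t-\Lambda e_{t-1})\Big).$$
A *model* is $\Theta=(\alpha,\theta_1,\dots,\theta_k)$, where $\alpha$ is a probability vector. It is *tied* if all components have the same dynamics. Define
$$q_{il}=\|X_i-\mu_l\|_{\theta_l}^2,\qquad F(q)=-\ln\sum_l\alpha_le^{-q_l},\qquad f_i=F(q_{i1},\dots,q_{ik}),\qquad f=\sum_if_i.$$
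Our $f$ is the function $f'$ that the coresets of [HSV21] approximate. Their negative log-likelihood is $\mathcal L=f+\phi$, where $\phi=N\ln\sum_l\alpha_l\det(2\pi\Sigma_l)^{1/2}$ does not depend on the observations. The mixing probabilities are proportional to $\alpha_l\det(\Sigma_l)^{1/2}$.

**The stream.** The input is a sequence of records $(i,t,x_{it})$. Each series arrives in chronological order, and the series are interleaved arbitrarily. The lengths $T_i$ are known in advance, for example because they all equal $T$. Theorem 4.5 shows that this knowledge is needed.

**Definition 3.1 (Summaries and coresets).** An *$\varepsilon$-summary* for a class of models is a data structure that defines a function $\hat f$ with $|\hat f-f|\le\varepsilon f$ on the whole class. An *$\varepsilon$-coreset*, as in [HSV21], is a summary of the following special form. The sum over entities in $f$, and each retained entity's sum over periods, are replaced by nonnegatively weighted subsums. It is stored together with the observations it uses.

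**Definition 3.2 (Kurtosis).** Let $b_i$ be the mean of $X_i$, let $a_i=\|X_i-b_i\|^2$, and let $A=\sum_ia_i$. Set
$$\kappa_i=\frac{1}{a_i^2\,T_i}\sum_t|x_{it}-b_i|^4,\qquad \kappa(\mathcal X)=\frac1A\sum_ia_i\kappa_i,$$
with value $1$ when a denominator vanishes. For $a_i>0$ we have
$$1\le\kappa_i\le\max_t|x_{it}-b_i|^2/a_i\le T_i.\tag{1}$$

## 4 Theoretical results

Fix $D\ge1$ and $\lambda\in(0,1)$. All models are required to satisfy the following version of the assumption in [HSV21].

**Assumption 1.** There is $\beta_0>0$ such that, for every $l$,
$$\beta_0I\preceq\Sigma_l^{-1}\preceq D\beta_0I,\qquad \lambda\beta_0I\preceq P_l\preceq D\beta_0I,\qquad \|\Lambda_l\|_{\rm op}\le1-\sqrt\lambda.$$

The matrices $\Lambda_l$ need not be diagonal. The inverse of the stationary covariance is always a valid $P$. The choice $P=\Sigma^{-1}-\Lambda\Sigma^{-1}\Lambda$ in [HSV21] equals it when $\Lambda$ is symmetric and commutes with $\Sigma$. Otherwise that choice can be indefinite, which is why we state a condition on $P$.

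Put $\beta=\lambda^2\beta_0/2$ and $K=4D/\lambda^2$. The map $e\mapsto(e_1,e_2-\Lambda e_1,\dots)$ has singular values in $[\sqrt\lambda,2]$. Hence
$$\beta\|e\|^2\le\|e\|_{\theta_l}^2\le K\beta\|e\|^2.\tag{2}$$
From now on $O^*$ hides a polynomial in $k,d,K,1/\varepsilon$ and $\log(NT\Delta)$.

### 4.1 Our streaming algorithm

The algorithm takes one random observation of each entity as its *anchor*. An entity is sampled if its anchor is unusual or if it moves a lot. An unusual anchor is stored when it arrives. Large movement is detected from linear sketches after the pass, and the anchor is then reconstructed.

**Two linear sketches.** We use the following facts, with failure probability $p$.

- *CountSketch* [CCF02]. Let vectors $z_1,\dots,z_n\in\mathbb R^m$ receive additive updates. A sketch of width $B$ has $O(Bm\log(nm/p))$ counters. It estimates every $z_i$ with squared error at most $\sum_j|z_j|^2/B$. This is the scalar result applied to each coordinate.
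- *Subspace embedding* ([CW09] or [KN10, Theorem 6], with the standard net argument). Take a scaled sign matrix with $O(\eta^{-2}(n+\log\frac1p))$ rows and $O(n+\log\frac1p)$-wise independent entries. It preserves all norms in a given $n$-dimensional subspace up to a factor $1\pm\eta$.

**Lag matrices.** For a sequence $e$ of length $n$, let $W(e)$ be the following $T\times3d$ matrix. Row $1$ is $(e_1^\top,0,0)/\sqrt n$, row $t\in\{2,\dots,n\}$ is $(0,e_t^\top,e_{t-1}^\top)/\sqrt n$, and the other rows are zero. Its first $2d$ columns have Frobenius norm $\|e\|$. Moreover,
$$\|e\|_\theta=|W(e)B_\theta|,\qquad B_\theta=\frac1{\sqrt2}\begin{pmatrix}P^{1/2}\\ \Sigma^{-1/2}\\-\Lambda^\top\Sigma^{-1/2}\end{pmatrix},\qquad \|B_\theta\|_{\rm op}^2\le K\beta.$$

**Fourier features.** Let $R_{\max}$ be the least power of two that is at least $16\Delta$. Let $\Phi(x)$ consist of $x$ followed by the complex numbers
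$$R\exp\big(\mathrm i(2x_r+x_s)/R\big),\qquad r,s\in[d],\quad R\in\{1,2,4,\dots,R_{\max}\}.$$
This map is $L$-Lipschitz with $L^2=O(d^2\log\Delta)$.

**Parameters.** Let $\dim=\mathrm{poly}(k,d)$ be the VC-dimension bound from Section 5.3. Let $\mathcal G=\Theta(k\log^2N)$ be the bound in Lemma 5.1. With suitable absolute constants, set
$$\delta=\Theta(\varepsilon/K^2),\quad n_0=\Theta(\dim\cdot\log N),\quad M=\Theta(\mathcal Gn_0/\delta^2),\quad \eta=\Theta(1/M),\quad J=\lceil\kappa/\delta\rceil.$$
Here $\kappa\le T$ is a given upper bound on $\kappa(\mathcal X)$. In *tied mode* we instead take $J=\lceil1/\delta\rceil$.

**Algorithm 1.**

*Before the pass.*

1. Draw $\xi_0,\dots,\xi_J$ independently and uniformly from $[T]$. Write $x_i^{(j)}=x_{i,\lceil\xi_jT_i/T\rceil}$. The anchor is $y_i=x_i^{(0)}$, the *probes* are $x_i^{(1)},\dots,x_i^{(J)}$, and $u_i=X_i-y_i$.
2. Draw $n_0$-wise independent $U_1,\dots,U_N$, uniform on $\{1/Q,2/Q,\dots,1\}$, where $Q=\Theta(N)$ is a power of two. Draw subspace embeddings $\Pi$ on $\mathbb R^T$ and $\Pi'$ on $\mathbb R^{NT}$, for dimension $3d+2$ and failure probability $1/(400N)$.

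*During the pass.*

3. Feed the anchors to the scoring procedure of Lemma 5.1. Each of its runs assigns a score $s_i$ to $y_i$. The run stores $(i,y_i,s_i)$ if $U_i\le Ms_i$, up to a cap of $O(M\mathcal G)$ triples.
4. Maintain $Z=\Pi'W$, where $W$ stacks the matrices $W(u_i)$.
5. Let $Y_i=\Pi W(u_i)$. Maintain a CountSketch of the $Y_i/\sqrt{U_i}$, of width $B=\Theta(M\eta^{-2}\log N)$.
6. Maintain a CountSketch of the vectors $(\Phi(x_i^{(j)})-\Phi(y_i))/\sqrt{U_i}$, indexed by $(i,j)\in[N]\times[J]$, of width $\Theta(dL^2JB)$.

*After the pass.*

7. Keep only the triples of the selected run. Let $\hat V$ be the squared norm of the first $2d$ columns of $Z$.
8. For each $i$ in turn, read an estimate $\hat Y_i$ from Line 5. Let $\hat v_i$ be the squared norm of its first $2d$ columns. Let $\hat w_i$ be the largest squared norm among the estimates of $x_i^{(j)}-y_i$ from Line 6. Put $\hat\tau_i=M\min\{\hat v_i,4\hat w_i\}/\hat V$.
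9. If $i$ was stored, select it with $\hat y_i=y_i$ and $\hat p_i=\min\{1,\max\{Ms_i,\hat\tau_i\}\}$.
10. Otherwise select $i$ if $U_i\le\hat\tau_i$, with $\hat p_i=\min\{1,\hat\tau_i\}$. Obtain $\hat y_i$ by applying Lemma 6.1 to the probe that attains $\hat w_i$.
11. Output $Z$, the seed of $\Pi$, and $(\hat Y_i,\hat y_i,\hat p_i,T_i)$ for each $i$ in the selected set $\hat S$.

To evaluate a model, view $\hat y_i-\mu_l$ as a constant sequence of length $T_i$ and put
$$\hat q_{il}=\big|(\hat Y_i+\Pi W(\hat y_i-\mu_l))B_{\theta_l}\big|^2,\qquad \hat f_i=F(\hat q_{i1},\dots,\hat q_{ik}).$$
The estimate is
$$\hat f=\sum_{i\in\hat S}\frac{\hat f_i}{\hat p_i},\qquad\text{or, in tied mode,}\qquad \hat f=|ZB_{\theta_1}|^2+\sum_{i\in\hat S}\frac{\hat f_i-|\hat Y_iB_{\theta_1}|^2}{\hat p_i}.$$

Lines 4–6 do not require remembering anchors. By linearity, all terms involving $y_i$ are subtracted at the moment $y_i$ arrives.

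### 4.2 Our main theorems

**Theorem 4.1 (One pass).** Let $\varepsilon\in(0,1/2]$.

1. If $\kappa(\mathcal X)\le\kappa$, Algorithm 1 outputs an $\varepsilon$-summary for all models with probability at least $0.9$. It uses $O^*(\kappa)$ bits and $O^*(\sum_iT_i+N\kappa)$ time. The summary has $O^*(1)$ bits.
2. In tied mode, on any panel, it outputs an $\varepsilon$-summary for all tied models with probability at least $0.9$. It uses $O^*(1)$ bits.

When $\kappa>N$, one can instead keep the exact moments of every entity in $O^*(N)$ bits.

**Corollary 4.2 (Fitting).** If $\kappa(\mathcal X)\le\kappa$ and $\inf\mathcal L$ is finite, one pass with $O^*(\kappa)$ bits determines a model with $\mathcal L\le\inf\mathcal L+\varepsilon N$, with probability at least $0.9$.

**Theorem 4.3 (Matching lower bound).** Let $d=1$, $k=2$ and $1\le\kappa\le T$. Consider panels with all $T_i=T$, all $\kappa_i\le\kappa$ and $\Delta=O(NT)$, arriving period by period. A one-pass algorithm needs $\Omega(\min\{N,\kappa\})$ bits to perform either of the following tasks with probability $2/3$.

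1. For any two fixed dynamics with different $(\Sigma,\Lambda)$, estimate $f$ within a factor $1\pm\varepsilon$ at one model, known in advance, that has these dynamics. Here $\varepsilon>0$ is a constant depending on the dynamics.
2. For fixed $D\ge256$ and $\lambda$, output a model with $\mathcal L\le\inf\mathcal L+N/2$.

**Theorem 4.4 (Two passes).** On any panel, two passes and $O^*(1)$ bits suffice to output an $\varepsilon$-coreset for all models with probability at least $0.9$.

**Theorem 4.5 (Subsets and unknown lengths).** Let $d=1$, $k=2$, $T=2$ and $\varepsilon=1/2$, so that $\kappa(\mathcal X)=1$. Even for tied models, and with success probability $2/3$:

1. outputting an $\varepsilon$-coreset in one pass requires $\Omega(N)$ bits;
2. if the lengths $T_i\in\{1,2\}$ are not known in advance, outputting an $\varepsilon$-summary in $p$ passes requires $\Omega(N/p)$ bits.

**Proof overview of Theorem 4.1.** We define an ideal sample, show that it is accurate, and then show that the sketches recover it. Let
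$$v_i=\|u_i\|^2,\qquad V=\sum_iv_i,\qquad w_i=\max_{j\in[J]}|x_i^{(j)}-y_i|^2,\qquad g_i=\min\{v_i,4w_i\},$$
$$\tau_i=Mg_i/\hat V,\qquad p_i=\min\{1,\max\{Ms_i,\tau_i\}\},\qquad S=\{i:U_i\le p_i\}.$$
Thus movement counts only to the extent that a probe witnesses it. The $p_i$ do not depend on $U_1,\dots,U_N$. Put $r_i=f_i$ in general, and $r_i=f_i-\|u_i\|_{\theta_1}^2$ in tied mode. In tied mode, "model" always means a tied model.

Call an event *likely* if it has probability at least $0.995$ for suitable hidden constants. The proof uses fewer than twenty likely events, and we assume each one once it has been introduced.

The first is that $\Pi'$ embeds the column space of $W$, and that for every $i$, $\Pi$ embeds the span of the columns of all $W(u_i+c)$, $c\in\mathbb R^d$. These spaces have dimension at most $3d+2$. In particular, $\hat V\in[V/2,2V]$.

If $V=0$, all sketches vanish and we read $0/0$ as $0$. Otherwise $V\ge1/T$. All tolerances below are then inverse polynomial, so arithmetic with $O^*(1)$ bits suffices.

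**Lemma 4.6 (The ideal sample is accurate).** On likely events, $|S|=O(M\mathcal G)$, and every model satisfies $\beta V=O(f)$ and
$$\Big|\sum_{i\in S}\frac{r_i}{p_i}-\sum_ir_i\Big|=O(K^2\delta)f,\qquad \sum_{i\in S}\frac{f_i+K\beta v_i}{p_i}=O(K\mathcal G)f.$$

**Lemma 4.7 (The sketches recover the sample).** Let $\nu_i=\eta\sqrt{U_i\hat V/M}$. On likely events, $\hat S=S$, and every $i\in S$ satisfies
$$\hat p_i=(1\pm O(\eta))p_i,\qquad|\hat Y_i-Y_i|\le\nu_i,\qquad|\hat y_i-y_i|\le\nu_i.$$

**Remark 4.8 (Data from the model).** Suppose that the panel is drawn from a model satisfying Assumption 1, with all $T_i\ge2$. Given the cluster labels, $X_i$ is Gaussian. By (2), its covariance has eigenvalues in $[1/(2K\beta),1/(2\beta)]$. Hence
$$\mathbb E\max_t|x_{it}-b_i|^2=O(d\log T/\beta),\qquad\mathbb Ea_i\ge d/(4K\beta).$$
As a positive semidefinite Gaussian quadratic form, $A$ satisfies $\Pr[A\le x\,\mathbb EA]\le\sqrt{ex}$. By (1) and Markov's inequality, $\kappa(\mathcal X)=O(K\log T)$ with probability $0.99$. Rounding to a sufficiently fine grid preserves this bound.

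## 5 Proof of Lemma 4.6: The ideal sample is accurate

The function $F$ is monotone, commutes with adding constants, and satisfies $F(q)\ge\min_lq_l$. Together with Jensen's inequality this gives, for $c\ge1$,
$$q'_l\le cq_l+b\ \text{ for all }l\quad\Longrightarrow\quad F(q')\le cF(q)+b.\tag{3}$$
For a given model let $h(y)=F\big((\beta|y-\mu_l|^2)_l\big)$. Then
$$h(y)\le2h(y')+2\beta|y-y'|^2,\qquad h(y)\ge\beta\min_l|y-\mu_l|^2.\tag{4}$$

### 5.1 Scoring the anchors online

**Lemma 5.1.** There is a procedure with $O^*(1)$ memory, consisting of $O(\log(Nd\Delta))$ parallel runs, in which each run gives each anchor a positive score on arrival. One run is selected at the end. It is likely that its scores satisfy $\sum_is_i\le\mathcal G$ and, for all models and all $i$,
$$h(y_i)\le s_i\sum_jh(y_j).$$

*Proof.* There is one run for each $G\in\{1/2,1,2,4,\dots\}$ with $G\le Nd\Delta^2$. Each run follows Meyerson's rule [Mey01]. If $y_i$ is at distance $\rho$ from the open centers, a center is opened at $y_i$ with probability $\min\{1,\rho^2/G\}$. Then $y_i$ is assigned to its nearest open center $c$.

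Let $n_c$ be the number of points assigned to $c$ so far, including $y_i$. Let $E_c$ be their total squared distance to $c$. The score is
$$s_i=\frac{2|y_i-c|^2}{G}+\frac{4(1+E_c/G)}{n_c}.$$
A run is abandoned if its number of centers or its total score exceeds $\mathcal G$. We select the surviving run with the smallest $G$.

Let $\mathrm{OPT}$ be the optimal $k$-means cost of the anchors. Let $G^*$ be the largest guess not exceeding $\max\{\mathrm{OPT},1/2\}$, so that $\mathrm{OPT}\le2G^*$.

*Every run with $G\le G^*$ gives valid scores.* Write $H=\sum_jh(y_j)$. Apply (4) from $y_i$ to $c$, and then from $c$ to each point assigned to it. Averaging gives
$$h(y_i)\le2\beta|y_i-c|^2+4(H+\beta E_c)/n_c.$$
If $G\le\mathrm{OPT}$, then $\beta\le H/G$ by (4), so the right side is at most $s_iH$. If $G=1/2$, every new integer point opens a center. The terms containing $\beta$ then vanish, and the same conclusion holds.

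*It is likely that run $G^*$ survives.* Let $\rho_i^2$ be the larger of $G^*/N$ and the squared distance from $y_i$ to the optimal centers. Then $\sum_i\rho_i^2\le3G^*$. Group the anchors by nearest optimal center and by the dyadic range of $\rho_i^2$. There are $O(k\log N)$ groups.

Within a group, the opening probabilities up to and including the first opening have expected sum at most $1$. Each later probability is at most $6\rho_i^2/G^*$. So the sum of all opening probabilities has expectation $O(k\log N)$, and so does the number of centers. This sum also dominates the final value of $\sum_cE_c/G^*$.

By Markov's inequality, it is likely that the number of centers and $\sum_cE_c/G^*$ are both $O(k\log N)$. Summing the harmonic series at each center then bounds the total score by $O(k\log^2N)$. ∎

### 5.2 Bounding the sensitivities

Each period of entity $i$ is chosen by a given $\xi_j$ with probability between $1/(2T_i)$ and $2/T_i$. Since $v_i=a_i+|y_i-b_i|^2$, we have $V\ge A$ and $\mathbb EV\le3A$. So it is likely that $V=O(A)$.

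By (2), $f_i\ge h(b_i)+\beta a_i$. It follows that $\beta V=O(f)$ and, by (4), that $\sum_ih(y_i)=O(f)$. Lemma 5.1 now gives $h(y_i)=O(s_if)$. Since $q_{il}\le2K\beta(|y_i-\mu_l|^2+v_i)$, inequality (3) yields
$$f_i+K\beta v_i\le2Kh(y_i)+3K\beta v_i=O(K)(s_i+v_i/V)f.\tag{5}$$

The next lemma controls the movement that the probes miss. It is the only place where kurtosis enters the upper bound.

**Lemma 5.2.** There are numbers $\zeta_i\ge0$, independent of the model and of the $U_i$, such that
$$|r_i|\le\Gamma\big(\max\{s_i,g_i/\hat V\}+\zeta_i\big)f,\qquad\text{where }\Gamma=O(K^2).$$
It is likely that $\sum_i\zeta_i=O(\delta)$.

*Proof.* Condition on $\xi_0$. Consider a nonnegative function on $[T_i]$ with mean $m_1>0$ and mean square $m_2$. By the Paley–Zygmund inequality, it is at least $m_1/2$ on at least a fraction $m_1^2/(4m_2)$ of the periods. Using $(1-x)^J\le1/(xJ)$, we get
$$\Pr[\text{it is below }m_1/2\text{ at all }J\text{ probes}]\le\frac{8m_2}{Jm_1^2}.\tag{6}$$

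*General mode.* Put $\zeta_i=(v_i-g_i)/V$. The bound on $r_i$ follows from (5). Apply (6) to $t\mapsto|u_{it}|^2$. Here $m_1=v_i$ and
$$m_2\le8(\kappa_ia_i^2+|y_i-b_i|^4)\le8v_i(\kappa_ia_i+v_i).$$
Outside the event in (6) we have $g_i=v_i$. Therefore
$$\mathbb E\sum_i(v_i-g_i)\le\frac{64(\kappa A+V)}J\le128\,\delta V.$$

*Tied mode.* Let $\ell_i=T_i^{-1}\sum_t|u_{it}|$, so that $\ell_i^2\le v_i$. Put $\zeta_i=(\ell_i^2-g_i)_+/V$. With $c_l=y_i-\mu_l$,
$$q_{il}-\|u_i\|_{\theta_1}^2=\|c_l\|_{\theta_1}^2+2\langle u_i,c_l\rangle_{\theta_1}.$$
Bounding the inner product term by term gives
$$|\langle u_i,c_l\rangle_{\theta_1}|\le2D\beta_0\ell_i|c_l|=K\beta\ell_i|c_l|.$$
By (2), it follows that
$$-K^2\beta\ell_i^2\le q_{il}-\|u_i\|_{\theta_1}^2\le2K\beta|c_l|^2+K\beta\ell_i^2.$$
Applying $F$ gives $|r_i|\le2Kh(y_i)+K^2\beta\ell_i^2$, which implies the claimed bound.

Now apply (6) to $t\mapsto|u_{it}|$, with $m_1=\ell_i$ and $m_2=v_i$. Outside that event $g_i\ge\ell_i^2$. Hence
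$$\mathbb E\sum_i(\ell_i^2-g_i)_+\le8V/J\le8\delta V.$$

In both modes, Markov's inequality finishes the proof. ∎

### 5.3 Uniform convergence

Consider the sets $\{i:r_i(\Theta)>\rho p_i\}$, over all models $\Theta$ and real numbers $\rho$. Given $p_i$ and $O(d^2)$ moments of $X_i$ and $u_i$, membership is decided from $O(kd^2)$ real parameters. The computation uses $\mathrm{poly}(k,d)$ arithmetic operations, comparisons and exponentials.

A class with $m$ real parameters, computed by $t$ such operations, has VC-dimension $O(t^2m^2)$ [AB99, Theorem 8.14]. Our sets therefore have VC-dimension at most $\dim=\mathrm{poly}(k,d)$. By Sauer's lemma there are at most $(N+1)^{\dim}$ of them.

Condition on all randomness except the $U_i$. For even $n_0\ge4$, a sum $X$ of $n_0$-wise independent variables in $[0,1]$ satisfies [BR94]
$$\Pr[|X-\mathbb EX|\ge x]\le8\Big(\frac{n_0\mathbb EX+n_0^2}{x^2}\Big)^{n_0/2}.$$
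We have $\sum_ip_i\le M(\mathcal G+2)$ and $p_i-1/Q\le\Pr[i\in S]\le p_i$. By the choice of $M$ and $n_0$ and a union bound, it is likely that each of our sets $E$ satisfies
$$\Big|\sum_{i\in E}(\mathbf 1_S(i)-p_i)\Big|\le\delta M.\tag{7}$$
This includes $E=[N]$. By Markov's inequality, each of the following is also likely:
$$|S|=O(M\mathcal G),\qquad\sum_{i\in S}\frac{\zeta_i}{p_i}=O(\delta),\qquad\sum_{i\in S}\frac{s_i+v_i/V}{p_i}=O(\mathcal G).$$
The last bound and (5) give the second displayed estimate of Lemma 4.6.

For the first estimate, write the error as $\sum_i(\mathbf 1_S(i)-p_i)\,r_i/p_i$. Terms with $p_i=1$ vanish. For the others, Lemma 5.2 gives
$$|r_i|/p_i\le c+\Gamma\zeta_if/p_i,\qquad\text{where } c=\Gamma f/M.$$
Clipping each $r_i/p_i$ to $[-c,c]$ therefore changes the error by at most
$$\Gamma f\Big(\sum_{i\in S}\zeta_i/p_i+\sum_i\zeta_i\Big)=O(\Gamma\delta)f.$$
The clipped value of a number $x$ is $-c+\int_{-c}^c\mathbf 1[x>\rho]\,d\rho$. By (7), the clipped error is at most $3c\delta M=3\Gamma\delta f$. This proves Lemma 4.6. ∎

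## 6 Proof of Lemma 4.7: The sketches recover the sample

### 6.1 Recovering a point from a difference

The vector $\Phi(x)-\Phi(y)$ is small when $x$ is near $y$, wherever the two points lie. An entity that hardly moves therefore adds little noise to the sketch. Nevertheless, this vector determines $y$ in a stable way.

**Lemma 6.1.** Let $x\ne y$ lie in $\{-\Delta,\dots,\Delta\}^d$, and let $\nu\le|x-y|$. From an estimate of $\Phi(x)-\Phi(y)$ with error at most $\nu'=\nu/(40\sqrt d)$, one can compute $\hat y$ with $|\hat y-y|\le\nu$ in time polynomial in $d$ and the number of input bits.

*Proof.* Let $u=x-y$, so that $\nu'\le|u|_\infty/40$. Let $r$ be the coordinate where the estimate of $u$ is largest in absolute value. Then $|u_r|\ge0.95|u|_\infty$. Fix $s\in[d]$ and put
$$\gamma=2u_r+u_s,\qquad m=2y_r+y_s+\gamma/2.$$
Then $\gamma$ is a nonzero integer with $36\nu'\le|\gamma|\le6\Delta$, and $|m|\le3\Delta$. We have an estimate $\hat\gamma$ with error at most $3\nu'\le|\gamma|/10$, so we know the sign of $\gamma$.

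Let $R_0$ be the least power of two that is at least $2|\hat\gamma|$. It lies in $[1.8|\gamma|,4.4|\gamma|]$ and is at most $R_{\max}$. The entry of $\Phi(x)-\Phi(y)$ indexed by $(r,s,R)$ equals
$$2\mathrm iR\sin\big(\gamma/(2R)\big)\,e^{\mathrm im/R}.$$
For $R\ge R_0$, the factor $2R\sin(\gamma/(2R))$ has the sign of $\gamma$ and absolute value at least $0.9|\gamma|$. So we can read $m/R$ modulo $2\pi$ with error at most $2\nu'/|\gamma|\le1/2$.

Start with the estimate $0$ of $m$, and run through $R=R_{\max},R_{\max}/2,\dots,R_0$. Suppose the current estimate is within $R$ of $m$, as it is initially. The phase at scale $R$ gives candidates spaced $2\pi R$ apart. One of them is within $2\nu'R/|\gamma|\le R/2$ of $m$. It is the candidate nearest to the current estimate, and we move to it. The hypothesis then holds at the next scale.

The final error in $m$ is at most $8.8\nu'$. So we know $2y_r+y_s=m-\gamma/2$ within $11\nu'$, for every $s$. The case $s=r$ gives $y_r$ within $11\nu'/3$. Hence every coordinate of $y$ is known within $20\nu'$, and $20\sqrt d\,\nu'\le\nu$. ∎

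### 6.2 Identifying the sample

We have $\mathbb E[1/U_i]\le1+\ln Q$ and $|Y_i|^2\le8v_i$. Given $\xi_0$, we also have $\mathbb E|x_i^{(j)}-y_i|^2\le2v_i$. So it is likely that the vectors in Line 5 have total squared norm $O(V\log N)$. Likewise, it is likely that those in Line 6 have total squared norm $O(L^2JV\log N)$.

Multiply the CountSketch estimates by $\sqrt{U_i}$. By the choice of widths, it is likely that for all $i$ and $j$ we obtain $Y_i$ within $\nu_i$, and $\Phi(x_i^{(j)})-\Phi(y_i)$ within $\nu_i/(40\sqrt d)$. Consequently,
$$|\sqrt{\hat v_i}-\sqrt{v_i}|\le\eta\sqrt{v_i}+\nu_i,\qquad|\sqrt{\hat w_i}-\sqrt{w_i}|\le\nu_i/40.$$
Taking minima and rescaling gives
$$|\sqrt{\hat\tau_i}-\sqrt{\tau_i}|\le\eta(\sqrt{\tau_i}+\sqrt{U_i}).\tag{8}$$

*The selected set.* If the tests $U_i\le\hat\tau_i$ and $U_i\le\tau_i$ disagree, then (8) forces $|U_i-\tau_i|\le9\eta\tau_i$. Since $\sum_i\tau_i\le2M$, this happens for some $i$ with probability at most $36\eta M+N/Q$. So it is likely that the tests agree for all $i$.

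Every entity stored by the selected run belongs to $S$. Since $|S|=O(M\mathcal G)$, that run does not reach the cap in Line 3. Thus $\hat S=S$.

*The weights.* For $i\in S$ we have $\hat p_i=\min\{1,\max\{Ms_i,\hat\tau_i\}\}$. This also holds when $i$ was not stored, because then $Ms_i<U_i\le\hat\tau_i$. As $U_i\le\max\{Ms_i,\tau_i\}$, inequality (8) gives $\hat p_i=(1\pm O(\eta))p_i$.

*The anchors.* A stored anchor is exact. If $i\in S$ was not stored, then $U_i\le\tau_i$. Hence $w_i>0$ and $\nu_i\le\eta\sqrt{g_i}\le2\eta\sqrt{w_i}$. The probe chosen in Line 10 is at distance at least $\sqrt{w_i}-\nu_i/20\ge\nu_i$ from $y_i$. Lemma 6.1 gives $|\hat y_i-y_i|\le\nu_i$. This proves Lemma 4.7. ∎

## 7 Proofs of Theorem 4.1, Corollary 4.2 and Theorem 4.4

*Proof of Theorem 4.1.* Fix a model and $i\in S$. Put $\chi_i=9K\beta U_i\hat V/M$. The embedding property, the bound on $B_\theta$ and Lemma 4.7 give
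$$|\sqrt{\hat q_{il}}-\sqrt{q_{il}}|\le\eta\sqrt{q_{il}}+\sqrt{K\beta}\,\big(|\hat Y_i-Y_i|+2|\hat y_i-y_i|\big)\le\eta(\sqrt{q_{il}}+\sqrt{\chi_i}).$$
Hence $|\hat q_{il}-q_{il}|\le4\eta(q_{il}+\chi_i)$. Applying (3) in both directions,
$$|\hat f_i-f_i|\le4\eta(f_i+\chi_i).$$
In the same way, $|\hat Y_iB_{\theta_1}|^2$ is within $4\eta(K\beta v_i+\chi_i)$ of $\|u_i\|_{\theta_1}^2$.

Since $U_i\le p_i$ on $S$, Lemma 4.6 gives
$$\sum_{i\in S}\chi_i/p_i\le18K\beta V|S|/M=O(K\mathcal G)f.$$
Combine this with the second estimate of Lemma 4.6 and with $\hat p_i=(1\pm O(\eta))p_i$. In either mode, the sum over $\hat S$ in $\hat f$ differs from $\sum_{i\in S}r_i/p_i$ by $O(\eta K\mathcal G)f$. In tied mode, $|ZB_{\theta_1}|^2$ differs from $\sum_i\|u_i\|_{\theta_1}^2$ by $O(\eta K\beta V)=O(\eta K)f$.

The first estimate of Lemma 4.6 now yields
$$|\hat f-f|=O(K^2\delta+\eta K\mathcal G)f\le\varepsilon f,$$
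because $\eta\mathcal G=O(\delta)$. None of the likely events depends on the model, and together they have probability at least $0.9$.

The numbers $\xi_j$ and the sketch in Line 6 take $O^*(J)$ bits. Everything else takes $O^*(1)$ bits, provided we stop if $|\hat S|$ exceeds its bound $O(M\mathcal G)$. With the $\xi_j$ sorted, entity $i$ costs $O^*(T_i+J)$ time in total. ∎

*Proof of Corollary 4.2.* Let $\gamma=\ln k+d\ln(2D)$. Given a model, make $\alpha$ uniform, double every $\Sigma_l$ and halve every $P_l$. The new value of $f$ is at most $f/2+N\ln k$, and $\phi$ grows by at most $\frac{Nd}2\ln(2D)$. If $f>4N\gamma$, this step lowers $\mathcal L$ and multiplies $f$ by at most $3/4$. So $\inf\mathcal L$ is approached on models with $f\le4N\gamma$.

The set $\{\hat f\le6N\gamma\}$ contains these models. On this set $|\hat f-f|\le12\varepsilon N\gamma$. A near-minimizer of $\hat f+\phi$ over it is therefore within $O(\varepsilon N\gamma)$ of optimal. Rescale $\varepsilon$. ∎

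*Proof of Theorem 4.4.* In the first pass, run Algorithm 1 without probes or anchor decoding, using $g_i=v_i$ and $\hat\tau_i=M\hat v_i/\hat V$. By (5), Lemma 5.2 holds with $\zeta_i=0$. Sections 5.3 and 6.2 then show that we find $S$, together with weights satisfying $\sum_{i\in S}f_i/\hat p_i=(1\pm\varepsilon)f$ for all models.

In the second pass, follow only the entities in $S$. Keep period $1$ with weight $1$. The term of $q_{il}$ for period $t\ge2$ is linear in the matrix $\omega_t\omega_t^\top$, where $\omega_t=(x_{it},x_{i,t-1},1)$.

As in [MJF19], Carathéodory elimination maintains $O(d^2)$ linearly independent such matrices, with nonnegative weights and the correct running sum. The weights solve an integer linear system, so they have $O^*(1)$ bits. The retained periods reproduce every $q_{il}$ exactly. ∎

## 8 Proofs of Theorems 4.3 and 4.5

In the Index problem, Alice holds $z\in\{0,1\}^n$ and sends one message to Bob. Bob holds $j$ and must output $z_j$. This requires $\Omega(n)$ bits [KNR99]. In our reductions, the message is the memory of the streaming algorithm.

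*Proof of Theorem 4.3.* Let $C$ be a large integer constant. Hidden constants may depend on the fixed dynamics, $D$ and $\lambda$, but not on $C$. Set
$$n=\Big\lfloor\frac{\min\{N,\kappa\}}{C^4}\Big\rfloor,\quad m=4\lceil T/\kappa\rceil,\quad R=C\lceil\sqrt{N\kappa}\rceil,\quad H=C\lceil\sqrt n\rceil R,\quad E=\frac{mH^2}T.$$
We may assume $n\ge1$. Since $4/\kappa\le m/T\le8/\kappa$,
$$nR^2m/T\le E/C^2,\qquad N\le E/C^2,\qquad E\le32R^2/C^2.\tag{9}$$

*The panel.* For $i>n$, let $z_i$ be the parity of $i$, and let $X_i$ be constant with value $z_iR$. For $i\le n$, Alice sets $x_{it}=z_iR$ in the first $T-m$ periods.

Bob supplies the last $m$ periods. In them, he gives the value $0$ to every entity $i\le n$ other than $j$. He gives entity $j$ repeated copies of a block, which is either $H(1,0,-1,0)$ or $H(1,-1,0,0)$. The block is fixed below.

By (1), every nonconstant series with $i\ne j$ has $\kappa_i\le T/m\le\kappa$. Also $b_j\in[0,R]$, so
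$$\kappa_j\le\frac{(H+R)^2}{\frac m{2T}(H-R)^2}\le\kappa.$$

*Part 1.* Take $\alpha=(1/2,1/2)$, with components indexed by $l\in\{0,1\}$. Component $l$ has mean $lR$, variance $\sigma_l^2$ and autocorrelation $\rho_l$.

Consider the sequence that is zero for $T-m$ periods and then repeats the block. Its squared $\theta_l$-norm is $\gamma_lE$, where for the two blocks respectively
$$\gamma_l=\frac{1+\rho_l^2}{4\sigma_l^2}\qquad\text{or}\qquad\gamma_l=\frac{1+\rho_l+\rho_l^2}{4\sigma_l^2}.$$
These two numbers determine $(\sigma_l,\rho_l)$, because $\rho/(1+\rho^2)$ is injective on $(-1,1)$. So we can fix a block for which $\gamma_0\ne\gamma_1$.

By (2), (9) and the triangle inequality,
$$\sum_{i\ne j}q_{i,z_i}=O(E/C^2),\qquad q_{j,z_j}=(\gamma_{z_j}\pm O(1/C))E,\qquad q_{j,1-z_j}=\Omega(R^2)=\Omega(C^2E).$$
Each $f_i$ is within $\ln2$ of $\min_lq_{il}$. Hence $f=(\gamma_{z_j}\pm O(1/C))E$. For large $C$ and small $\varepsilon$, an estimate of $f$ reveals $z_j$.

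*Part 2.* Use the first block, put $s^2=E/(2N)$, and drop the constant $\frac N2\ln2\pi$ from $\mathcal L$.

Consider the model with equal mixing probabilities, means $0$ and $R$, $\Lambda=0$ and $P=\Sigma^{-1}$. Give component $z_j$ variance $s^2$, and give the other component variance $s^2/256$. At least $0.49N$ entities have $z_i\ne z_j$. Charging entity $i$ to component $z_i$ and using (9), we get
$$\inf\mathcal L\le N\ln2+N\ln s-0.49N\ln16+\frac N2+O(N/C)\le N\ln s+\frac N2-0.6N.\tag{10}$$

Now take a model with $\mathcal L\le\inf\mathcal L+N/2$, and let $\sigma$ be the smaller of its two standard deviations. Every model satisfies $\mathcal L\ge N\ln\sigma+\min_lq_{jl}$. We claim that some component $l$ has
$$q_{jl}<(1-1/C)\frac E{4\sigma^2}.\tag{11}$$
Otherwise, minimizing the lower bound over $\sigma$ gives $\mathcal L\ge N\ln s+N/2-O(N/C)$. This contradicts (10).

In each block, the first and third innovations of entity $j$ differ by at least $2H-R$, whatever $\mu_l$ and $\rho_l$ are. Thus
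$$q_{jl}\ge\frac{1}{2T\sigma_l^2}\cdot\frac m4\cdot\frac{(2H-R)^2}2\ge(1-1/C)\frac E{4\sigma_l^2}.$$
So the component in (11) is the one with the strictly larger variance.

Moreover, $q_{jl}\ge\beta|b_j-\mu_l|^2$ and $\beta\ge\lambda^2/(2D\sigma^2)$. By (9) and (11), $|b_j-\mu_l|=O(R/C)$. Also $|b_j-z_jR|\le Rm/T=O(R/C)$. Bob therefore reads $z_j$ from the mean of the component with the larger variance. ∎

*Proof of Theorem 4.5.* Throughout, take $\alpha=(1/2,1/2)$, $\Lambda=0$ and $\Sigma=P^{-1}=\sigma^2$. Let $H=3N+1$.

*Part 1.* Alice holds $z\in\{0,1\}^N$ and sets $x_{i1}=z_i$. Bob sets $x_{j2}=H$, and $x_{i2}=0$ for $i\ne j$. Letting $\sigma\to0$ shows that a coreset must approximate $\sum_i\min_l\sum_t(x_{it}-\mu_l)^2$. In this approximation, each retained pair carries the product of its entity and period weights.

Letting $\mu_1=\mu_2\to\infty$ shows that these products sum to at most $3N$. Now take the means $(0,H)$. The true cost is at least $9N^2$. If the pair $(j,1)$ is not retained, the coreset's cost is at most $3N<9N^2/2$. So the coreset contains $x_{j1}=z_j$, which solves Index.

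*Part 2.* Alice and Bob hold sets $I,I'\subseteq[N]$. Alice sets $x_{i1}=H\cdot\mathbf 1[i\in I]$. Bob adds a second observation $0$ exactly for the entities in $I'$.

Take $\sigma=1$ and the means $(0,H)$. If the sets are disjoint, then $f\le N\ln2$. Otherwise $f\ge H^2/4$. A $\frac12$-summary distinguishes the two cases. Set disjointness requires $\Omega(N)$ bits of communication [KS92], and $p$ passes can be simulated with $2p-1$ messages. ∎

## 9 Limitations, conclusion, and future work

We determined how the one-pass memory for GMM time series clustering depends on the number of entities and on their kurtosis. A linear sketch can detect that a forgotten entity has moved. When the clusters have different dynamics, one must also learn where it moved from, and this is expensive when movement comes in rare bursts.

Our bounds are tight only up to the factors hidden in $O^*$. These are large polynomials that we have not optimized, and we report no experiments. Algorithm 1 needs the series lengths and, outside tied mode, an upper bound on the kurtosis. Corollary 4.2 makes no claim about the cost of the nonconvex optimization on the summary. Natural next steps are the optimal dependence on $k$, $d$ and $\varepsilon$, and summaries over a sliding window of periods.
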